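# A short proof of the Li–Kolmanovsky–Girard safe approximation to Gaussian joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Li, Kolmanovsky, and Girard that a certain nonlinear program safely approximates a joint chance-constrained program with additive Gaussian noise. We read the slack variables of the program as quantile levels defining a box. The product constraint then says that the box has the required probability, and the tightened constraints say that all its points are admissible. The proof needs no elimination of auxiliary variables, and it covers singular covariance matrices and extreme slack values without separate cases.

## I. Introduction

A joint chance-constrained program with additive Gaussian noise is a problem

$$
\min_{x\in\mathbb R^{n_x}} J(x)\quad\text{subject to}\quad \mathbb P\big(M\phi(x)\le m\big)\ge\beta, \tag{1}
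$$

with data $M\in\mathbb R^{n_m\times n_\phi}$, $m\in\mathbb R^{n_m}$, and $\beta\in[0,1)$. The random vector $\phi(x)\sim\mathcal N(\mu(x),\Sigma)$ has a covariance $\Sigma\succeq0$ that does not depend on $x$. Checking the constraint requires integrating a Gaussian distribution over a polyhedron. One therefore looks for a *safe approximation*, that is, a system of explicit constraints implying the one in (1); see [1].

Two families of safe approximations are relevant here. The first distributes the permitted risk over the rows of $M$ by Boole's inequality [2]. The second chooses a set of noise values having probability at least $\beta$ and enforces the constraints throughout that set. Ellipsoids are used for this purpose in [3]. Dolgov, Kurz, and Hanebeck [4] transform the covariance to the identity and approximate the admissible polytope from inside by axis-aligned boxes, which gives a bound in terms of error functions.

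Li, Kolmanovsky, and Girard [5, Theorem 1] obtained a safe approximation with $2n_\phi$ slack variables. They derived it by splitting every row into scalar inequalities with unknown thresholds, and then eliminating the thresholds. In this paper, we prove their theorem by recognizing it as a member of the second family.

The ingredients are not new. The idea of an inner box in standardized coordinates appears in [4], the work closest to our argument. Product formulas for joint chance constraints with independent noise go back to [6]. Maximizing a linear function over a box one coordinate at a time is standard in robust optimization [7] and polytope approximation [8]. Our contribution is to read the box directly from the slack variables of [5], so that the derivation given there can be replaced by two short computations.

Throughout, $M_i$ is row $i$ of $M$, and vector inequalities are componentwise. The index $i$ ranges over $1,\dots,n_m$, the index $j$ over $1,\dots,n_\phi$, and $\sigma$ over $1,2$. We set $\operatorname{erf}^{-1}(\pm1)=\pm\infty$ and $0\cdot(\pm\infty)=0$.

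## II. Preliminaries

We need two textbook facts about the normal distribution. First, the standard normal distribution function $F(\zeta)=\frac12\big(1+\operatorname{erf}(\zeta/\sqrt2)\big)$ is a continuous increasing bijection from $[-\infty,\infty]$ to $[0,1]$. Its inverse $q$ satisfies

$$
q(p)=\sqrt2\,\operatorname{erf}^{-1}(2p-1),\qquad -q(p)=q(1-p), \tag{2}
$$

where the second identity holds because $\operatorname{erf}$ is odd. The other fact is the usual construction of a Gaussian vector, often taken as its definition.

**Lemma 1:** If $z$ has independent standard normal components and $LL^\top=\Sigma$, then $\mu+Lz\sim\mathcal N(\mu,\Sigma)$.

**Proof:** The characteristic function of $\mu+Lz$ at $t$ is

$$
e^{\mathrm i t^\top\mu}\prod_k e^{-(L^\top t)_k^2/2}=e^{\mathrm i t^\top\mu-t^\top\Sigma t/2},
$$

which is that of $\mathcal N(\mu,\Sigma)$. $\blacksquare$

## III. Main result

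Let $\theta$ be any orthogonal matrix with $\theta^\top\Sigma\theta=\operatorname{diag}(\lambda_1,\dots,\lambda_{n_\phi})$, and write $\overline M=M\theta$ and $\overline\mu(x)=\theta^\top\mu(x)$. Put $\sigma_{ij}=1$ when $\overline M_{ij}\ge0$, and $\sigma_{ij}=2$ otherwise. The approximation of [5] minimizes $J(x)$ over $x$ and the slack variables $\beta_j^\sigma$, subject to

$$
\prod_j\big(\beta_j^1+\beta_j^2-1\big)\ge\beta, \tag{3a}
$$

$$
\beta_j^1+\beta_j^2\ge1,\qquad 0\le\beta_j^\sigma\le1\qquad\text{for all } j,\sigma, \tag{3b}
$$

$$
\overline M_i\,\overline\mu(x)+\sum_j\sqrt{2\lambda_j}\,\big|\overline M_{ij}\big|\operatorname{erf}^{-1}\big(2\beta_j^{\sigma_{ij}}-1\big)\le m_i\qquad\text{for all } i. \tag{3c}
$$

**Theorem 1 (Li, Kolmanovsky, and Girard [5]):** If $x$ and $\{\beta_j^\sigma\}$ satisfy (3), then $x$ is feasible for (1).

**Proof:** Take $L=\theta\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_{n_\phi}})$, so that $LL^\top=\Sigma$. Only the distribution of $\phi(x)$ matters, so by Lemma 1 we may assume $\phi(x)=\mu(x)+Lz$ with independent standard normal $z_j$. Consider the open box

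$$
B=\prod_j\big(-q(\beta_j^2),\ q(\beta_j^1)\big).
$$

By (2), its $j$th side runs from the quantile of level $1-\beta_j^2$ to that of level $\beta_j^1$, and $1-\beta_j^2\le\beta_j^1$ by (3b). Hence, by (3a),

$$
\mathbb P(z\in B)=\prod_j\big(\beta_j^1+\beta_j^2-1\big)\ge\beta. \tag{4}
$$

If $z\in B$, then $z_j<q(\beta_j^1)$ and $-z_j<q(\beta_j^2)$. The definition of $\sigma_{ij}$ and (3c) therefore give, for every $i$,

$$
\begin{aligned}
M_i\phi(x)&=\overline M_i\,\overline\mu(x)+\sum_j\sqrt{\lambda_j}\,\overline M_{ij}\,z_j\\
&\le\overline M_i\,\overline\mu(x)+\sum_j\sqrt{\lambda_j}\,\big|\overline M_{ij}\big|\,q\big(\beta_j^{\sigma_{ij}}\big)\le m_i .
\end{aligned} \tag{5}
$$

Thus $\mathbb P(M\phi(x)\le m)\ge\mathbb P(z\in B)\ge\beta$. $\blacksquare$

Note that the degenerate cases are already included. If $\lambda_j=0$ or $\overline M_{ij}=0$, the comparison of the $j$th terms in (5) reads $0\le0$. A slack variable equal to $1$ merely puts an endpoint at infinity. A slack variable equal to $0$ makes $B$ empty and forces $\beta=0$, so the value $-\infty$ never enters (5). No regularity of $J$ or $\mu$ is used.

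## IV. Comparison with the proof by threshold allocation

The only earlier proof of Theorem 1 that we know is the one in [5]. It uses three preliminary lemmas and occupies displays (6)–(33) of the arXiv version. After diagonalizing $\Sigma$, it proceeds in four stages:

1. It introduces $n_mn_\phi$ thresholds, one for each term of each row, and $n_\phi$ further probability levels.
2. For each coordinate, it sorts the rows into three classes by sign and rewrites the resulting event using a maximum and a minimum of ratios.
3. It standardizes and inverts these bounds. This requires division by $\sqrt{\lambda_j}$, and a footnote leaves the case $\lambda_j=0$ to the reader.
4. It eliminates the variables introduced in the first stage.

The proof in Section III has no thresholds to introduce or eliminate, no extrema over rows, and no division. The saving comes from choosing a single event, $z\in B$, that depends only on the slack variables and serves all rows at once. Independence, which [5] obtains from a theorem on the components of a rotated Gaussian vector, holds here by construction.

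## V. Discussions

Covering singular covariances matters in applications. In Example 1 of [5], a linear Gaussian–Markov model, the vector $\phi$ has $40$ components and is driven by $20$ scalar disturbances. At least half of the $\lambda_j$ therefore vanish.

The box also describes the approximation exactly. For $\beta>0$, a point $x$ admits slack variables satisfying (3) if and only if the polyhedron

$$
\{\zeta\in\mathbb R^{n_\phi}: M(\mu(x)+L\zeta)\le m\}
$$

contains an open axis-aligned box, possibly unbounded, of standard Gaussian measure at least $\beta$. One direction was proved above. For the other, write the box as $\prod_j(-b_j^2,b_j^1)$ and set $\beta_j^\sigma=F(b_j^\sigma)$. The box is nonempty, which gives (3b). Its measure is the product in (3a). Finally, the left side of (3c) is the supremum of $M_i(\mu(x)+L\zeta)$ over the box, and so is at most $m_i$.

## VI. Conclusions

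We proved the safe approximation theorem of [5] in its full generality by exhibiting one box, computing its probability in (4), and checking the constraints on it in (5). This identifies the program (3) as an inner box approximation of the kind proposed in [4], with the faces of the box as decision variables.

## References

[1] A. Nemirovski, "On safe tractable approximations of chance constraints," *European Journal of Operational Research*, vol. 219, no. 3, pp. 707–718, 2012.

[2] L. Blackmore and M. Ono, "Convex chance constrained predictive control without sampling," in *AIAA Guidance, Navigation, and Control Conference*, 2009, paper 5876.

[3] D. van Hessem, C. Scherer, and O. Bosgra, "LMI-based closed-loop economic optimization of stochastic process operation under state and input constraints," in *IEEE Conference on Decision and Control*, 2001.

[4] M. Dolgov, G. Kurz, and U. D. Hanebeck, "Chance-constrained model predictive control based on box approximations," in *IEEE Conference on Decision and Control*, 2015, doi:10.1109/CDC.2015.7403353.

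[5] N. Li, I. Kolmanovsky, and A. Girard, "An analytical safe approximation to joint chance-constrained programming with additive Gaussian noises," arXiv:1903.00643, 2019.

[6] B. L. Miller and H. M. Wagner, "Chance constrained programming with joint constraints," *Operations Research*, vol. 13, no. 6, pp. 930–945, 1965.

[7] A. L. Soyster, "Convex programming with set-inclusive constraints and applications to inexact linear programming," *Operations Research*, vol. 21, no. 5, pp. 1154–1157, 1973.

[8] A. Bemporad, C. Filippi, and F. D. Torrisi, "Inner and outer approximations of polytopes using boxes," *Computational Geometry*, vol. 27, no. 2, pp. 151–178, 2004.
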